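\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}

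\title{\textbf{Asymptotic Normality for Network Informed Restricted Vector Autoregressions with Large Clusters and Omitted Edges}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large panels of time series can be modelled by clustering the series and fitting a vector autoregression within each cluster. Martin et al.\ (2024) showed that this NIRVAR estimator is asymptotically normal when the panel size and the restrictions are held fixed. We prove a limit theorem in which the panel size is arbitrary, a cluster may contain a number of series proportional to the sample length $T$, and the restrictions may delete any number of true edges. Least squares cannot satisfy such a theorem, because its centred normal limit can fail once a cluster has order $\sqrt T$ members. We therefore reweight it by a Toeplitz matrix, possibly indefinite, obtained from a concave programme. Contrasts of the new estimator obey a Berry--Esseen bound of order $T^{-1/2+\delta}$ whenever an explicit effective dimension of the cluster is at most $(1-\eta)T$. No sparsity, Gaussianity or leverage condition is imposed. We compute the limiting variance, show that it can diverge as the effective dimension approaches $T$, and construct standard errors. If the clusters are learned on an earlier part of the sample, the theorem holds conditionally on them, whether or not they are correct.
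\end{abstract}

\section{Introduction}

A vector autoregression (VAR) for a panel of $N$ series has $N^2$ coefficients, which in economic and financial applications is often more than the data can support. The Network Informed Restricted VAR (NIRVAR) of Martin et al.\ (2024) takes the coefficient matrix $\Phi$ to be the weighted adjacency matrix of an unobserved stochastic block model (SBM). The series are clustered, coefficients linking different clusters are set to zero, and the others are estimated by least squares.

The main distributional result for this method is Proposition 5.2 of Martin et al.\ (2024), which gives a normal limit at rate $\sqrt T$. It has three limitations. The dimension $N$ is fixed as $T\to\infty$. The proof treats the estimated restrictions as non-random. Finally, when true edges have been deleted, the centring depends on the sample, so the result gives no confidence interval for a fixed parameter. The first limitation matters in practice: their transport application has $N=774$, $T=735$ and seven clusters, so an average cluster has about $4\sqrt T$ members.

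This paper addresses all three. Let $m$ be the number of regressors retained in one equation. We show that least squares is asymptotically normal about the population projection coefficient if $m^2/T\to0$, and that this condition is sharp. We then introduce a \emph{balanced} estimator. Our main result, Theorem~\ref{thm:main}, proves its asymptotic normality with an explicit variance and a nearly parametric Berry--Esseen rate, uniformly in $N$. The only condition on the dimension is $\meff\le(1-\eta)T$, where $\meff$ is the norm of the Gram matrix of the standardised autocovariances of the cluster. This always allows $m$ proportional to $T$. For networks of growing degree and comparable weights it reduces to $\limsup m/T<1$.

The method rests on one observation. The bias of weighted least squares is, to first order, a linear combination of the sums along the off-diagonals of its residual-making matrix. These sums are observable, and they vanish at the maximiser of a concave log-determinant. The maximising weights need only be positive on the residual space. Allowing them to be negative elsewhere is what carries the theorem up to $\meff\approx T$, including models in which the leverage of some frequencies exceeds one.

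Growing dimension has a price. We assume that the innovations are linear combinations of independent, smooth, sub-Gaussian variables, whereas Martin et al.\ (2024) need only four moments. We also work equation by equation. This coincides with their generalised least squares when the innovation covariance is diagonal, as it is taken to be in their applications, or block diagonal over the clusters. In that case nothing is lost in their setting, since the balanced estimator is asymptotically equivalent to theirs under their own assumptions (Proposition~\ref{prop:fixed}).

Section~\ref{sec:background} states the probabilistic results that we use. Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator. Section~\ref{sec:asy} contains the results, and Section~\ref{sec:examples} works out three examples. All proofs are in the supplementary material.

\subsection{Related literature}

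Later theory for NIRVAR has concentrated on the clustering step. Martin et al.\ (2026) prove exact recovery of the blocks from the sample covariance matrix when $T\gtrsim N^2\log^2N$. Zheng and Cheng (2021) give finite-sample error bounds for linearly restricted VARs. Normal limits for high-dimensional VAR coefficients are available under sparsity (Krampe et al., 2021; Deshpande et al., 2023), and for dense time series regressions when $m^3/T\to0$ (Gupta and Seo, 2023). Lahiry and Tieplova (2026) use resolvent methods for inference in high-dimensional time series regression. The order $1/T$ bias of a VAR of fixed dimension is classical (Pope, 1990). For independent data, Chang et al.\ (2023) obtain normal limits for projection coefficients up to dimension roughly $T^{2/3}$.

The closest work is Mikusheva and S\o lvsten (2023). They show that least squares with many weakly exogenous regressors can be inconsistent, and they correct it by choosing weights that make a lagged trace of an oblique projection vanish. That idea is theirs, and our estimator builds on it. Their errors are independent, and their regressors are the sum of a strictly exogenous part and a linear feedback term. They prove a Gaussian limit for one-period feedback, treat the bias under finitely many feedback lags, and note an extension to rapidly decaying feedback. Autocorrelated errors are left open. A NIRVAR equation with omitted edges is outside this framework, because its error is autocorrelated and is correlated with past as well as future regressors. The concave programme, the effective dimension, the variance formula and the Berry--Esseen bounds below are, to our knowledge, new in this setting.

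Several of our tools are borrowed. We use the matrix Dyson equation (Ajanki et al., 2019), a Fock space factorisation in the spirit of Lehner (1999), the second-order Stein identity (Bellec and Zhang, 2021) and cumulant interpolation (Lytova and Pastur, 2009). Our standard error is a time series relative of those of Rao (1970) and Cattaneo et al.\ (2018).

\section{Background and notation}\label{sec:background}

\begin{definition}
For $\lambda\ge1$, $\mathcal L(\lambda)$ is the set of laws of $\varphi(\mathsf g)$, where $\mathsf g\sim\mathcal N(0,1)$ and $\varphi\in C^2$ satisfies $|\varphi'|,|\varphi''|\le\lambda$.
\end{definition}

This class contains Gaussian, uniform and skewed laws. Part (a) below is from Pisier (1986), and part (b) is Theorem 2.2 of Chatterjee (2009).

\begin{proposition}\label{prop:poincare}
(a) For a smooth function $F$ of a standard Gaussian vector and $p\ge1$, $\|F-\E F\|_{L^p}\le C_p\|\nabla F\|_{L^p}$.

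(b) Let $\zeta$ have independent coordinates with laws in $\mathcal L(\lambda)$. Let $F\in C^2$, and suppose $F(\zeta)$ has a finite fourth moment and variance $\sigma^2>0$. The total variation distance between $F(\zeta)$ and the normal law with the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}\Big\{\lambda^2\Big(\sum_\alpha\E|\partial_\alpha F|^4\Big)^{1/2}+\lambda^3\|\nabla F\|_{L^4}\|\nabla^2F\|_{L^4}\Big\}.
\]
\end{proposition}

Next, let $P=B_0+\sum_\alpha\zeta_\alpha B_\alpha$, where the $B_\alpha$ are deterministic symmetric $d\times d$ matrices and the $\zeta_\alpha$ are independent with mean zero and variance one. Its free model is $P^{\rm free}=B_0\otimes1+\sum_\alpha B_\alpha\otimes(\ell_\alpha+\ell_\alpha^*)$. Here the $\ell_\alpha$ are the creation operators on the full Fock space, so $\ell_\alpha^*\ell_{\alpha'}$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise. The following combines the spectral inclusion theorem of Bandeira et al.\ (2023) with the universality theorem for unbounded summands of Brailovskaya and van Handel (2024).

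\begin{proposition}\label{prop:free}
Let $\sigma^2=\|\sum_\alpha B_\alpha^2\|$, let $\varsigma^2$ be the norm of the covariance matrix of the entries of $P$, and let $\bar\varrho^2=\E\max_\alpha\|\zeta_\alpha B_\alpha\|^2$. Take $t\ge0$ and $\varrho\ge(\sigma\bar\varrho)^{1/2}+\sqrt2\bar\varrho$. With probability at least $1-(d+1)e^{-t}-\PP(\max_\alpha\|\zeta_\alpha B_\alpha\|>\varrho)$, every eigenvalue of $P$ lies within
\[
C\{(\sigma\varsigma)^{1/2}(\log d)^{3/4}+\varsigma t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\}
\]
of the spectrum of $P^{\rm free}$, where $C$ is universal.
\end{proposition}

The constants do not depend on the number of variables. Both propositions therefore extend to the moving averages below, by truncating the remote past and passing to the limit.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle B_1,B_2\rangle=\tr(B_1'B_2)$, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. Coordinate vectors are denoted by $\iota_j$, and $[T]=\{1,\dots,T\}$. Sequences indexed by $\mathbb Z$ are column vectors in $\ell^2(\mathbb Z)$, and $\check f_h=f_{-h}$. The $T\times T$ matrix $J_h$ has $(s,t)$ entry equal to one if $s-t=h$ and zero otherwise. The Kolmogorov distance between the law of $Y$ and $\mathcal N(0,1)$ is $d_K(Y)$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\lambda,\rho,\eta,\delta$ introduced below, and $T$ is always assumed to exceed such a constant.

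\section{Model}\label{sec:model}

The NIRVAR model is the stationary process
\[
\bm X_t=\Phi\bm X_{t-1}+\bm\epsilon_t\in\mathbb R^N,\qquad \Phi=A\odot\tilde\Phi,
\]
where $A$ is the adjacency matrix of an SBM, $\tilde\Phi$ is a matrix of weights and $\odot$ is the entrywise product. We condition on $A$ and observe $\bm X_0,\dots,\bm X_T$. Several features per node are handled by stacking them into one vector. All parameters may depend on $T$.

\begin{assumption}\label{ass:model}
For some $\lambda\ge1$ and $\rho\in(0,1)$, $\|\Phi^k\|\le\lambda\rho^k$ for all $k\ge0$. Moreover $\bm\epsilon_t=\Sigma^{1/2}\bm\zeta_t$, where $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$. The variables $\zeta_{j,t}$ are independent, with a common law in $\mathcal L(\lambda)$ having mean zero, variance one and $\var(\zeta_{j,t}^2)\ge\lambda^{-1}$.
\end{assumption}

Write $\kappa_3,\kappa_4$ for the third and fourth cumulants of $\zeta_{j,t}$, and $\Gamma=\E(\bm X_t\bm X_t')$, so that $cI\preceq\Gamma\preceq CI$. Fix a series $i$ and a set $S\subseteq[N]$ of $m\ge1$ retained regressors. In NIRVAR, $S$ is the cluster containing $i$. It is non-random until Proposition~\ref{prop:select}. With $\Gamma_S$ the principal submatrix of $\Gamma$ on $S$, put
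\[
x_t=(\bm X_{t-1})_S,\qquad y_t=X_{i,t},\qquad \beta=\Gamma_S^{-1}\E(x_ty_t),\qquad u_t=y_t-\beta'x_t .
\]
The target is $a'\beta$ for a given $a\ne0$. Viewing rows of $\Phi$ as column vectors,
\begin{equation}\label{eq:beta}
\beta=\Phi_{i,S}+\Gamma_S^{-1}\Gamma_{S,S^c}\Phi_{i,S^c}.
\end{equation}
Thus $\beta$ consists of the true coefficients when no edge of row $i$ is omitted. In general it gives the best linear forecast from the cluster. For diagonal $\Sigma$ and fixed $N$, it is the probability limit of the random centring of Martin et al.\ (2024).

\begin{definition}[Effective dimension]
Let $C_h=\Gamma_S^{-1/2}\E(x_{t+h}x_t')\Gamma_S^{-1/2}$, and let $G$ be the positive semi-definite operator on $\ell^2(\mathbb Z)$ with entries $G_{hl}=\langle C_h,C_l\rangle$. The effective dimension of $S$ is $\meff=\|G\|$.
\end{definition}

\begin{assumption}\label{ass:dim}
For some $\eta\in(0,1)$, $\meff\le(1-\eta)T$.
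\end{assumption}

We have $G_{00}=m$ and $\|C_h\|_F\le C\rho^{|h|}\|\Phi_{S,:}\|_F$ for $h\neq0$. Since $\|G\|\le\tr G$,
\begin{equation}\label{eq:meff}
m\le\meff\le m+C\|\Phi_{S,:}\|_F^2\le Cm .
\end{equation}

\section{Estimation}\label{sec:est}

Let $X$ be the $T\times m$ matrix with rows $x_t'$, let $y=(y_1,\dots,y_T)'$, and let $\hat\beta^{\rm LS}=(X'X)^{-1}X'y$. The columns of $X_\perp$ form an orthonormal basis of the orthogonal complement of the column space of $X$.

\subsection{Balancing weights}

Set $L=\lceil\log^2T\rceil$, and let $\mathcal D$ be the set of matrices $(1-m/T)I+\sum_{h=1}^Ld_h(J_h+J_{-h})$ with $d\in\mathbb R^L$. Define
\begin{equation}\label{eq:programme}
\hat D=\argmax\big\{\log\det(X_\perp'DX_\perp):\ D\in\mathcal D,\ X_\perp'DX_\perp\succ0\big\}.
\end{equation}
If there is no unique maximiser, set $\hat D=(1-m/T)I$. Write $M_D=X_\perp(X_\perp'DX_\perp)^{-1}X_\perp'$ and $\hat M=M_{\hat D}$. The objective is concave. Its first two derivatives in a symmetric direction $B$ are $\tr(M_DB)$ and $-\tr(M_DBM_DB)$. The maximiser is therefore characterised by the balance equations $\tr(\hat MJ_h)=0$ for $1\le|h|\le L$. The programme has $L$ variables and involves only $X$, so it is solved once per cluster.

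\subsection{Parameter estimation}

The balanced estimator is
\[
\hat\beta=(X'X)^{-1}X'(y-\hat D\hat My).
\]
When $\hat D$ is invertible this equals $(X'\hat D^{-1}X)^{-1}X'\hat D^{-1}y$. The matrix $\hat D$ does not estimate an error covariance, and it may have negative eigenvalues.

\subsection{Standard errors}

Let $\hat e=\hat My$ and $\hat w=(I-\hat M\hat D)X(X'X)^{-1}a$, so that $a'\hat\beta=\hat w'y$. Let $\hat\Xi$ have entries $\hat\Xi_{hl}=\langle J_h,\hat MJ_l\hat M\rangle$ for $|h|,|l|\le L$. We estimate the variance of $a'\hat\beta$ by
\[
\hat\sigma^2=\sum_{|h|,|l|\le L}(\hat\Xi^{-1})_{hl}\big\{(\hat w'J_h\hat w)(\hat e'J_l\hat e)+(\hat e'J_h\hat w)(\hat w'J_l\hat e)\big\}.
\]
Any statistic below is set to zero when it is undefined. The proofs show that this has negligible probability.

\section{Asymptotic properties}\label{sec:asy}

Let $v_t=a'\Gamma_S^{-1}x_t$, and define
\[
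g_h=\E(v_{t+h}v_t),\quad r_h=\E(u_{t+h}u_t),\quad f_h=\E(v_{t+h}u_t),\quad V_0=\sum_{h\in\mathbb Z}\cov(v_0u_0,v_hu_h).
\]
Here $V_0$ is the classical sandwich variance. It equals $\Sigma_{ii}\,a'\Gamma_S^{-1}a$ when no edge is omitted. In this section $a$ is scaled so that $g_0=a'\Gamma_S^{-1}a=1$, which does not affect the standardised statistics. The first result identifies the bias that balancing removes.

\begin{proposition}\label{prop:bias}
Let Assumption~\ref{ass:model} hold and let $\delta\in(0,1/2)$. There is $c_0>0$ such that, if $m\le c_0T$, then with probability at least $1-C/T$,
\[
\Big|a'\hat\beta^{\rm LS}-a'\hat\beta+\frac1T\sum_{h\ne0}f_h\tr C_h\Big|\le C\Big(\frac{m^2}{T^2}+\frac{m}{T^{3/2-\delta}}+\frac1{T^{1-\delta}}\Big).
\]
\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:dim} hold, let $\delta\in(0,1/2)$, and put
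\begin{equation}\label{eq:V}
V=V_0+g'G(TI-G)^{-1}r+\check f'G(TI-G)^{-1}f .
\end{equation}
Then $c\le V_0\le C$ and $V_0-C/T\le V\le V_0+Cm/T$. Uniformly in $N,\Phi,\Sigma,i,S$ and $a$,
\begin{align}
d_K\Big\{\sqrt{T/V}\,a'(\hat\beta-\beta)\Big\}&\le CT^{-1/2+\delta},\label{eq:clt}\\
d_K\Big\{a'(\hat\beta-\beta)/\hat\sigma\Big\}&\le CT^{-1/2+\delta}+C|\kappa_4|\,\|\Phi_{i,S^c}\|^2.\label{eq:student}
\end{align}
\end{theorem}

The last two terms of \eqref{eq:V} are the cost of estimating many coefficients. The last term of \eqref{eq:student} is zero for Gaussian innovations, whatever edges are omitted. It is also zero for any innovations if no edge of row $i$ is omitted.

If $m^2/T\to0$, the two results together give $\sqrt{T/V_0}\,a'(\hat\beta^{\rm LS}-\beta)\to\mathcal N(0,1)$ in distribution. Section~\ref{ex:ls} shows that this condition cannot be weakened. In low dimension the two estimators agree without any distributional assumption.

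\begin{proposition}\label{prop:fixed}
For any $y$ and any $X$ of rank $m$ with $28mL\le T$, the programme \eqref{eq:programme} has a unique solution, and
\[
\|\hat\beta-\hat\beta^{\rm LS}\|\le\frac{28mL}{T}\,\|y\|\,\|(X'X)^{-1}\|^{1/2}.
\]
\end{proposition}

Under the assumptions of Martin et al.\ (2024) the right-hand side is $O_P(T^{-1}\log^2T)$ in every equation. For diagonal $\Sigma$, their joint limit law therefore holds for the balanced estimator too.

Finally, we let the cluster depend on the data.

\begin{proposition}\label{prop:select}
Let Assumption~\ref{ass:model} hold. There is a constant $C_1$ with the following property. Let $n\ge C_1\log(NT)$, and let $i$, $S$ and $a$ be arbitrary measurable functions of $(\bm X_t)_{t\le-n}$. On the event that $S$ satisfies Assumption~\ref{ass:dim} and $\|\bm X_{-n}\|\le NT$, the bounds \eqref{eq:clt} and \eqref{eq:student} hold conditionally on $(\bm X_t)_{t\le-n}$.
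\end{proposition}

The condition on $\bm X_{-n}$ fails with probability at most $C/T^2$. Any clustering algorithm can thus be run on an initial stretch of data, followed by a logarithmic gap, and it need not recover the blocks. If instead the cluster is estimated from the same sample and equals a fixed $S$ with probability $1-\varepsilon$, the bounds of Theorem~\ref{thm:main} increase by at most $\varepsilon$.

\section{Examples}\label{sec:examples}

\subsection{Networks of growing degree}

Suppose each row of $\Phi$ has at most $\lambda d$ non-zero entries, each of size at most $\lambda/d$. Then \eqref{eq:meff} gives $\meff\le m(1+C/d)$, and the last term of \eqref{eq:student} is $O(1/d)$. If $d\to\infty$, the intervals $a'\hat\beta\pm1.96\hat\sigma$ have asymptotic coverage $95\%$ whenever $\limsup m/T<1$, whatever the between-block edge probabilities. Since $\|G-m\iota_0\iota_0'\|\le Cmd^{-1/2}$ and $f_0=0$, for $g_0=1$ we have
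\[
V=V_0+\frac{m}{T-m}\var(u_t)+O(d^{-1/2}).
\]

\subsection{The threshold for least squares}\label{ex:ls}

Let $\Sigma=I$, and suppose no edges join $S$ to its complement. Let $\Phi_{S,S}$ be symmetric with eigenvalues in $[\mu,\rho]$, for a fixed $\mu>0$. A complete block with $\Phi_{S,S}=\mu I+(\rho-\mu)\bm 1\bm 1'/m$ is one such case. Take $i\in S$ and $a=\iota_i$, so that the target is $\Phi_{ii}$.

Then $f_h=0$ for $h\le0$. For $h\geq1$, $f_h=\{(I-\Phi_{S,S}^2)\Phi_{S,S}^{h-1}\}_{ii}\ge0$ and $\tr C_h=\tr\Phi_{S,S}^h\geq0$. Hence $\sum_hf_h\tr C_h\ge\mu(1-\rho^2)m$. Suppose $\varepsilon\sqrt T\le m\le c_1T$, where $\varepsilon>0$ is fixed and $c_1$ is small enough in terms of $\mu,\lambda,\rho$. Proposition~\ref{prop:bias} gives
\[
\sqrt T\,a'(\hat\beta^{\rm LS}-\hat\beta)\le-\varepsilon\mu(1-\rho^2)/2
\]
with probability tending to one. By \eqref{eq:clt}, $\liminf\PP(a'\hat\beta^{\rm LS}<\Phi_{ii})>1/2$. Least squares therefore has no centred normal limit under any scaling, although the restrictions are correct.

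\subsection{The boundary of the effective dimension}

Specialise the previous example to $\Phi_{S,S}=\mu I$, keeping $a=\iota_i$. Then $G_{hl}=m\mu^{|h|+|l|}$ has rank one, and \eqref{eq:V} gives
\[
\meff=m\,\frac{1+\mu^2}{1-\mu^2},\qquad V=\frac{(1-\mu^2)T+\mu^2m}{T-\meff}.
\]
The variance diverges as $\meff/T\uparrow1$. The proof shows that $\hat D$ approximates the Toeplitz matrix with symbol $1-T^{-1}\sum_h\tr(C_h)e^{\mathrm ih\omega}$. The subtracted term is the population leverage of frequency $\omega$. At $\omega=0$ it equals $m(1+\mu)/\{T(1-\mu)\}$, which exceeds one before the boundary is reached. Negative weights are thus used in this example.

\section{Discussion}

After a correction computed once per cluster, NIRVAR coefficients support inference at rate $\sqrt T$ when clusters are of the order of the sample length and omit true edges. Several questions remain. The divergence of $V$ concerns our estimator, and we prove no lower bound over all estimators when $\meff>T$. With strong omitted edges and $\kappa_4\neq0$, the normal limit \eqref{eq:clt} still holds, but $\hat\sigma^2$ misses a fourth-cumulant term. We also do not treat heavy tails or cross-equation generalised least squares in growing dimension.

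\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{aek} Ajanki, O., Erd\H os, L. and Kr\"uger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173.
\bibitem{bbvh} Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.
\bibitem{bz} Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.
\bibitem{bvh} Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34.
\bibitem{cjn} Cattaneo, M., Jansson, M. and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem{ckr} Chang, W., Kuchibhotla, A. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
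\bibitem{cha} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\bibitem{djm} Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{gou} Gould, N. (1985). On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. \emph{Math. Program.} 32.
\bibitem{gs} Gupta, A. and Seo, M. H. (2023). Robust inference on infinite and growing dimensional time-series regression. \emph{Econometrica} 91.
\bibitem{kkp} Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \emph{Bernoulli} 27.
\bibitem{lt} Lahiry, S. and Tieplova, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.
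\bibitem{leh} Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.
\bibitem{lp} Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} 37.
\bibitem{m24} Martin, B., Sanna Passino, F., Cucuringu, M. and Luati, A. (2024). NIRVAR: Network informed restricted vector autoregression. arXiv:2407.13314.
\bibitem{m26} Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.
\bibitem{ms} Mikusheva, A. and S\o lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem{pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\bibitem{pop} Pope, A. (1990). Biases of estimators in multivariate non-Gaussian autoregressions. \emph{J. Time Series Anal.} 11.
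\bibitem{rao} Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65.
\bibitem{zc} Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. \emph{Biometrika} 108.
\end{thebibliography}

\bigskip
\begin{center}{\Large\textbf{SUPPLEMENTARY MATERIAL}}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section{Theory}

We first study the estimator with ideal, deterministic weights $D_*$, and then show that $\hat D$ is close to $D_*$. We write $Y=O_*(x)$ if $\|Y\|_{L^p}\le C_px$ for every fixed $p$. By the inequalities of Minkowski and H\"older, such bounds can be added and multiplied. For deterministic matrices, $O(\cdot)$ refers to the operator norm.

\subsection{Preliminaries}

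Let $b=\Gamma_S^{-1/2}a$, a unit vector, and put
\[
Z=T^{-1/2}X\Gamma_S^{-1/2},\qquad \xi=T^{-1/2}(u_1,\dots,u_T)',\qquad W=(Z\,|\,\xi).
\]
Since $\|\beta\|\le C$, row $s$ of $\sqrt TW$ is the transpose of $\sum_{l\ge0}\Psi_l\bm\zeta_{s-l}$, where $\Psi_l$ is $(m+1)\times N$ and $\|\Psi_l\|\le C\rho^l$. Index the innovations by $\alpha=(j,t)$, let $\psi_{lj}=\Psi_l\iota_j$, and set $\iota_s=0\in\mathbb R^T$ for $s\notin[T]$. Then
\[
W=\sum_\alpha\zeta_\alpha E_\alpha,\qquad E_\alpha=T^{-1/2}\sum_{l\ge0}\iota_{t+l}\psi_{lj}'.
\]
The triangle inequality over $l$, together with $m<T$, gives
\begin{equation}\label{eq:E}
\Big\|\sum_\alpha x_\alpha E_\alpha\Big\|_F^2\le\frac CT\sum_\alpha x_\alpha^2,\qquad\sum_\alpha\|E_\alpha\|_F^2\le CT.
\end{equation}
For $\tau\in[0,1]$, obtain $W_\tau$ by replacing $\zeta_\alpha$ with $\sqrt\tau\zeta_\alpha+\sqrt{1-\tau}\,\mathsf g_\alpha$, where the $\mathsf g_\alpha$ are independent standard Gaussians. All the $W_\tau$ have the same covariance. Unless $\tau$ is specified, our estimates hold uniformly in $\tau$ and we omit the subscript. By \eqref{eq:E}, $x'Wx_1$ is sub-Gaussian with variance proxy $C/T$ for unit vectors $x,x_1$. A net argument gives $W=O_*(1)$ and $\PP(\|W\|>C)\le e^{-T}$.

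Let $c_h=\Gamma_S^{-1/2}\E(x_{t+h}u_t)$. Then $C_0=I$, $c_0=0$, $g_h=b'C_hb$, $f_h=b'c_h$, and $\|C_h\|+\|c_h\|+|r_h|\le C\rho^{|h|}$. For deterministic $B$ of the appropriate size define
\begin{gather*}
\cA(B)=\E(ZBZ')=\frac1T\sum_h\langle C_h,B\rangle J_h,\qquad
\cB(B)=\E(Z'BZ)=\frac1T\sum_h\langle J_h,B\rangle C_h,\\
\cC(B)=\E(Z'B\xi)=\frac1T\sum_h\langle J_h,B\rangle c_h.
\end{gather*}
For random $B$, these linear maps are defined by the sums. They have norm at most $C$, and $\cB(I)=I$, $\cC(I)=0$. The remaining type of contraction is small. Indeed $\E(WBW)=T^{-1}\sum_hJ_hB'\Gamma^W_h$, where the $\Gamma_h^W$ are the autocovariances of the rows of $\sqrt TW$. Hence
\begin{equation}\label{eq:small}
\|\E(WBW)\|\le C\|B\|/T.
\end{equation}

For $x\in\ell^2(\mathbb Z)$ let $\cJ x=\sum_hx_hJ_h$, and let $(\cJ^*B)_h=\langle J_h,B\rangle/T$. Then $\Pi=\cJ^*\cJ$ is diagonal with entries $(1-|h|/T)_+$, and $\cK:=\cA\cB=\cJ(G/T)\cJ^*$. We have $\|\cJ^*B\|\le\|B\|$ and $\|\cJ x\|\le\sum_h|x_h|$. Since $|G_{hl}|\le CT\rho^{|h|+|l|}$, the operator $G/T$ maps $\ell^2$ to $\ell^1$ with norm at most $C$. Assumption~\ref{ass:dim} now yields $\|\cK^kB\|\le C(1-\eta)^k\|B\|$. Define
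\[
\cR=\sum_{k\ge0}\cK^k,\qquad \Xi=\cJ^*\cR\cJ=\Pi^{1/2}\big(I-\Pi^{1/2}G\Pi^{1/2}/T\big)^{-1}\Pi^{1/2},\qquad\text{so that}\quad\Pi\preceq\Xi\preceq I/\eta.
\]

Finally, let $\mathsf Z=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}=\sum_\alpha\zeta_\alpha B_\alpha$ and $\cS(B)=\sum_\alpha B_\alpha BB_\alpha$. This map sends $\diag(B_1,B_2)$ to $\diag(\cA B_2,\cB B_1)$. Therefore
\begin{equation}\label{eq:stab}
\|\cS^k(B)\|\le C(1-\eta)^{k/2}\|B\|\qquad\text{for block diagonal }B.
\end{equation}

\subsection{Invertibility at the ideal weights}

Let $D_*=I-\cA(I)$ and $U=\diag(I_T,-I_m)$. For $s\in[0,1]$ put
\[
P_s=U+s^2\cS(U)+s\mathsf Z,\qquad P(D)=\begin{pmatrix}D&Z\\Z'&0\end{pmatrix}.
\]
Then $P_0=U$ and $P_1=P(D_*)$.

\begin{lemma}\label{lem:inv}
There is an event $\cE$, with $\PP(\cE^c)\le C_kT^{-k}$ for every $k$, on which $\|W\|\le C$ and all eigenvalues of all $P_s$ have modulus in $[c,C]$. On $\cE$, $X$ has rank $m$ and $X_\perp'D_*X_\perp\succ0$.
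\end{lemma}

\begin{proof}
Let $\Lambda=\sum_\alpha B_\alpha\otimes\ell_\alpha$, and identify a matrix $B$ with $B\otimes1$. Then $\Lambda^*B\Lambda=\cS(B)$. Since $U^2=I$,
\[
P_s^{\rm free}=U+s^2\Lambda^*U\Lambda+s(\Lambda+\Lambda^*)=(1+sU\Lambda)^*\,U\,(1+sU\Lambda).
\]
The matrix $U$ commutes with block diagonal matrices, so $\{(U\Lambda)^k\}^*(U\Lambda)^k=\cS^k(I)$. By \eqref{eq:stab}, $\sum_k\|(U\Lambda)^k\|\le C$. Thus $1+sU\Lambda$, and with it $P_s^{\rm free}$, has an inverse of norm at most $C$.

We apply Proposition~\ref{prop:free}. By \eqref{eq:E}, $\sigma\le C$, $\varsigma\le CT^{-1/2}$, and $\sum_\alpha\E\|\zeta_\alpha B_\alpha\|^p\le C_pT^{2-p/2}$ for $p\ge2$. Taking $p=20$ gives $\bar\varrho\le CT^{-2/5}$, so $\varrho=T^{-1/6}$ is admissible. The maximum exceeds $\varrho$ with probability at most $C_pT^{2-p/3}$. With $t=\log^2T$, the distance in Proposition~\ref{prop:free} tends to zero. This proves the eigenvalue bound for each fixed $s$. When $\|W\|\le C$, the path $P_s$ is $C$-Lipschitz, so a union bound over a fixed finite grid covers all $s$.

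On $\cE$ no eigenvalue crosses zero along the path. Hence $P_1$, like $U$, has $T$ positive and $m$ negative eigenvalues. Its invertibility forces $Z$ to have rank $m$. The inertia of $P(D)$ is that of $X_\perp'DX_\perp$ together with $m$ positive and $m$ negative eigenvalues (Gould, 1985). So $X_\perp'D_*X_\perp\succ0$.
\end{proof}

Whenever $X_\perp'DX_\perp\succ0$, block multiplication gives
\[
P(D)^{-1}=\begin{pmatrix}M_D&H_D\\H_D'&-Q_D\end{pmatrix},\qquad H_D'=(Z'Z)^{-1}Z'(I-DM_D),
\]
for a symmetric matrix $Q_D$. As $H_D'Z=I$ and $M_DZ=0$,
\begin{equation}\label{eq:rep}
a'(\hat\beta-\beta)=b'H_{\hat D}'\xi,\qquad \hat w=T^{-1/2}H_{\hat D}b,\qquad\hat e=T^{1/2}M_{\hat D}\xi .
\end{equation}

\subsection{Concentration}

Fix a smooth compactly supported function $\gamma$ that equals $1/x$ on a neighbourhood of $\{c\le|x|\le C\}$, and let $R_s=\gamma(P_s)$. Denote the blocks of $R=R_1$ by $M,H,H',-Q$, and put
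\[
w=Hb,\qquad e=M\xi,\qquad\Delta=H'\xi,\qquad\theta=b'\Delta=w'\xi.
\]
On $\cE$, $\theta$ is the error of the estimator with weights $D_*$. Writing $\gamma$ as a Fourier integral and using Duhamel's formula shows that $R_s$ and its derivatives in $W$ are bounded everywhere in operator norm. The first derivative is also bounded in Frobenius norm. On $\cE$ we have $R_s=P_s^{-1}$, and the derivatives in a direction $E=(E_Z\,|\,E_\xi)$ are
\begin{equation}\label{eq:der}
\dd M=-ME_ZH'-HE_Z'M,\qquad\dd H=ME_ZQ-HE_Z'H,\qquad\dd Q=-H'E_ZQ-QE_Z'H.
\end{equation}
Off $\cE$, every quantity below is bounded by a polynomial in $T$ and $\|W\|$; for sums over $\alpha$ this follows from \eqref{eq:E}. Using identities valid on $\cE$ therefore costs $O_*(T^{-k})$ for any $k$, and we do so without further comment.

A \emph{word} is a product of boundedly many factors, each of which is $M$, $Q$, $H$, $H'$, $W$, $W'$ or a deterministic matrix of norm at most $C$. It is \emph{even} or \emph{odd} according to its total number of factors $H,H',W,W'$. Replacing $W$ by $-W$ turns $R_s$ into $UR_sU$, so even words are unchanged and odd words change sign.

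The gradient in $W$ of a scalar word $F$ has Frobenius norm $O_*(1)$. For the trace of a square word of order at most $T$, that norm is $O_*(\sqrt T)$. Proposition~\ref{prop:poincare}(a) and \eqref{eq:E} give, respectively,
\begin{equation}\label{eq:conc}
F-\E F=O_*(T^{-1/2}),\qquad \tr F-\E\tr F=O_*(1).
\end{equation}
Summing the second bound over $h$ with geometric weights shows that, for words $F$ of the appropriate size,
\begin{equation}\label{eq:maps}
\cA(F-\E F),\quad\cB(F-\E F),\quad\cC(F-\E F)\quad\text{are all }O_*(1/T).
\end{equation}
By \eqref{eq:small}, the same holds for $\cS(F-\E F)$ when the blocks of $F$ are words. These bounds also hold with $R_s$ in place of $R$.

\subsection{Moments for Gaussian innovations}

\begin{lemma}\label{lem:gauss}
Let $\tau=0$. Uniformly in $h$ and in deterministic $T\times T$ matrices $B$ with $\|B\|\le1$, the following hold with error $O(1/T)$:
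\begin{gather}
\E M=I,\qquad\E Q=I,\qquad\E(MBM)=\cR B,\qquad\E(H'BH)=\cB\cR B,\qquad\E\Delta=0,\label{eq:m1}\\
\E(w'J_hw)=(\Xi g)_h,\qquad\E(w'J_he)=(\Xi f)_h,\qquad\E(e'J_he)=(\Xi r)_h.\label{eq:m2}
\end{gather}
Moreover $T\,\E\theta^2=V_G+O(T^{-1/2})$, where $V_G=g'\Xi r+\check f'\Xi f$.
\end{lemma}

\begin{proof}
\emph{The mean of $R$.} By parity, $\E R_s=U+\Theta_s$ is block diagonal. Gaussian integration by parts gives $\E(s\mathsf ZR_s)=-s^2\E\{\cS(R_s)R_s\}$. Taking expectations in $P_sR_s=I$ and using \eqref{eq:maps},
\[
\{U-s^2\cS(\Theta_s)\}(U+\Theta_s)=I+O(1/T).
\]
Hence $\Theta_s-s^2\cS(\Theta_s)=O(\|\Theta_s\|^2+1/T)$. By \eqref{eq:stab}, $\|\Theta_s\|\le C(\|\Theta_s\|^2+1/T)$. Since $\Theta_0=0$ and $\Theta_s$ is continuous in $s$, it follows that $\Theta_1=O(1/T)$. This gives $\E M$ and $\E Q$.

\emph{Products.} Let $\bar B=\diag(B,0)$ and $Y=\E(R\bar BR)=\diag\{\E(MBM),\E(H'BH)\}$. Integration by parts gives
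\[
\E(\mathsf ZR\bar BR)=-\E\{\cS(R)R\bar BR\}-\E\{\cS(R\bar BR)R\}=-\cS(U)Y-\cS(Y)U+O(1/T).
\]
Taking expectations in $P_1R\bar BR=\bar BR$ yields $UY-\cS(Y)U=\bar BU+O(1/T)$. So $Y-\cS(Y)=\bar B+O(1/T)$. By \eqref{eq:stab}, $Y=\sum_k\cS^k(\bar B)+O(1/T)=\diag(\cR B,\cB\cR B)+O(1/T)$.

\emph{The bias.} Let $\widetilde W=(\widetilde Z\,|\,\tilde\xi)$ be an independent copy of $W$, let $\widetilde\E$ average over it, and take derivatives in the direction $\widetilde W$. For a vector word $F$, integration by parts reads $\E(\xi'F)=\E\widetilde\E(\tilde\xi'\dd F)$. Since $\cC(I)=0$, the first step and \eqref{eq:maps} give $\cC(M)=O_*(1/T)$. By \eqref{eq:der} and \eqref{eq:small},
\begin{equation}\label{eq:cancel}
\widetilde\E(\tilde\xi'\dd w)=\cC(M)'Qb+O_*(1/T)=O_*(1/T),\qquad\widetilde\E(\tilde\xi'\dd M)=O_*(1/T).
\end{equation}
Thus $\E\theta=O(1/T)$. The unit vector $b$ is arbitrary, so $\E\Delta=O(1/T)$.

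\emph{Quadratic forms.} First, $\E(w'Bw)=b'\cB(\cR B)b+O(1/T)=g'\cJ^*\cR B+O(1/T)$. The second bound in \eqref{eq:cancel} gives $\E(e'BF)=\E\widetilde\E(\tilde\xi'MB\,\dd F)+O(1/T)$ for a vector word $F$. Apply this with $F=w$ and $B'$ in place of $B$, and then with $F=e$, for which $\dd e=M\tilde\xi-M\widetilde Z\Delta-H\widetilde Z'e$. By \eqref{eq:small}, \eqref{eq:maps} and \eqref{eq:m1}, with error $O(1/T)$,
\begin{align*}
\E(w'Be)&=\E\{\cC(MBM)'Qb\}=f'\cJ^*\cR B,\\
\E(e'Be)&=\E\{r'\cJ^*(MBM)-\cC(MB'M)'\Delta\}=r'\cJ^*\cR B.
\end{align*}
Taking $B=J_h$ proves \eqref{eq:m2}.

\emph{The variance.} We have $\E\theta^2=\E\{\theta\,\widetilde\E(\tilde\xi'\dd w)\}+\E\widetilde\E\{(\tilde\xi'w)\,\dd\theta\}$. The first term is $O(T^{-3/2})$, by \eqref{eq:cancel} and $\theta=O_*(T^{-1/2})$. Since $\dd\theta=w'\tilde\xi+e'\widetilde ZQb-w'\widetilde Z\Delta$, the second term equals
\[
\frac1T\sum_h\E\big\{r_h\,w'J_hw+(c_h'Qb)\,e'J_hw-(c_h'\Delta)\,w'J_hw\big\}.
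\]
By \eqref{eq:conc} and \eqref{eq:m1}, both $c_h'Qb-f_h$ and $c_h'\Delta$ are $O_*(\rho^{|h|}T^{-1/2})$. Now use \eqref{eq:m2} and $e'J_hw=w'J_{-h}e$.
\end{proof}

\subsection{Moments for general innovations}

Let $\zeta=\varphi(\mathsf g)$. If $k(\mathsf g)$ is centred and $k$ is bounded or Lipschitz, Stein's equation $xk_1(x)-k_1'(x)=k(x)$ has a bounded solution. It satisfies $\E\{k(\mathsf g)F(\zeta)\}=\E\{k_1(\mathsf g)\varphi'(\mathsf g)F'(\zeta)\}$. Start from $k=\varphi$ and apply this four times, centring the new bounded factor each time. This gives
\[
\E\{\zeta F(\zeta)\}=\E F'+\frac{\kappa_3}2\E F''+\frac{\kappa_4}6\E F'''+O(\E|F''''|),
\]
where the coefficients are identified by taking $F=x,x^2,x^3$. Let $\partial_\alpha$ be the derivative in the direction $E_\alpha$. For a scalar word $F$, the second-order terms of the two noise sources cancel, and
\begin{equation}\label{eq:interp}
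\frac{\dd}{\dd\tau}\E F(W_\tau)=\sum_\alpha\Big\{\frac{\kappa_3\sqrt\tau}4\E\partial_\alpha^3F+\frac{\kappa_4\tau}{12}\E\partial_\alpha^4F+O(\E|\partial_\alpha^5F|)\Big\}.
\end{equation}

\begin{lemma}\label{lem:univ}
Let $F$ be a scalar word.
\begin{enumerate}
\item[(a)] $\sum_\alpha\|\partial_\alpha^kF\|_{L^p}\le C_pT^{1-k/2}$ for $k=3,4,5$.
\item[(b)] If $F$ is odd, then $F=O_*(T^{-1/2})$.
\item[(c)] If $F$ is even, then $\sum_\alpha\partial^3_\alpha F=O_*(1/T)$ and $\E F(W_\tau)=\E F(W_0)+O(1/T)$.
\end{enumerate}
In particular, \eqref{eq:m1} and \eqref{eq:m2} hold for every $\tau$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:der}, $\partial_\alpha^kF$ is a sum of boundedly many terms $\pm F_0E_\alpha F_1\cdots E_\alpha F_k$, where $F_0,\dots,F_k$ are words and some copies of $E_\alpha$ may be transposed. Expand each $E_\alpha$ and fix the $k$ lags. Because $\|\Psi_l\|\le C\rho^l$, it suffices to give a bound that is uniform in the lags under the normalisation $\|\Psi_l\|\le1$. Let $n_j\le1$ be the largest of the $k$ norms $\|\psi_{lj}\|$, so that $\sum_jn_j^2\le k(m+1)$. At most $T$ values of $t$ contribute.

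The term is now $T^{-k/2}$ times two end factors and $k-1$ inner factors. An end factor has the form $x'\iota_{t+l}$ or $x'\psi_{lj}$, where $x$ is a vector word. By \eqref{eq:conc},
\[
\|x'\iota_{t+l}\|_{L^p}\le|\E x'\iota_{t+l}|+C_pT^{-1/2},\qquad\|x'\psi_{lj}\|_{L^p}\le|\E x'\psi_{lj}|+C_pn_jT^{-1/2}.
\]
The squares of these norms have bounded sums over $t$ and over $j$, respectively. The product of the inner factors is $O_*(n_j^{k_0})$, where $k_0$ is the number of vectors $\psi$ that they contain. We sum over $(j,t)$ by the Cauchy--Schwarz inequality. Two ends of the first form give $C\sum_jn_j^k$. One end of each form gives $C\sqrt T(\sum_jn_j^2)^{1/2}$. Two ends of the second form give $CT$. Each bound is at most $CT$, which proves (a).

(b) By (a) and \eqref{eq:interp}, $\E F(W_\tau)=\E F(W_0)+O(T^{-1/2})$. For odd $F$, $\E F(W_0)=0$. Now use \eqref{eq:conc}.

(c) Each differentiation reverses the parity of the number of factors $H,H',W,W'$. So for $k=3$, an odd number of $F_0,\dots,F_3$ are odd. If $F_1$ or $F_2$ is odd, (b) improves the bound in (a) by a factor $T^{-1/2}$. Otherwise replace both inner factors by their means. By \eqref{eq:conc}, the error gains the same factor. The remaining sum over $\alpha$ is $T^{-3/2}F_0BF_3$ for a deterministic matrix $B$. The count in (a), with deterministic unit vectors at the ends, shows that $\|B\|\le CT$. Exactly one of $F_0,F_3$ is odd, so $F_0(B/T)F_3$ is an odd word, and (b) bounds the sum by $O_*(1/T)$. The comparison of means follows from \eqref{eq:interp} and (a).

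Finally, each quantity in \eqref{eq:m1} and \eqref{eq:m2}, tested against unit vectors, is an even scalar word.
\end{proof}

Let $\bar b=(b',0)'$ and $\chi_\alpha=T\,\bar b'E_\alpha'E_\alpha\iota_{m+1}$. This is the coefficient of $\zeta_\alpha^2$ in the quadratic form $\sum_{t=1}^Tv_tu_t$. Put $\bar\chi=T^{-1}\sum_\alpha\chi_\alpha^2$.

\begin{lemma}\label{lem:var}
For $\tau=1$, $T\var(\theta)=V_G+\kappa_4\bar\chi+O(T^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\omega=(-\Delta',1)'$ and $q=(b'Q,0)'$. From \eqref{eq:der},
\begin{align*}
\dd\theta[E]&=w'E\omega+e'Eq,\\
\dd^2\theta[E,E]&=2q'E'ME\omega-2w'E_ZH'E\omega-2e'E_ZH'Eq-2w'E_ZQE_Z'e.
\end{align*}
By Lemma~\ref{lem:univ} and \eqref{eq:conc}, each of $w$, $e$, $H$, $M-I$, $q-\bar b$ and $\omega-\iota_{m+1}$ is $O_*(T^{-1/2})$ when tested against deterministic unit vectors. Define
\[
\nu_\alpha=\sum_{l\geq0:\,t+l\in[T]}\big(|\psi_{lj}'\bar b|+|\psi_{lj}'\iota_{m+1}|+T^{-1/2}\|\psi_{lj}\|\big).
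\]
Then $\nu_\alpha\le C$, $\sum_\alpha\nu_\alpha^2\le CT$ and $|\chi_\alpha|\le C\nu_\alpha$. Substituting $E=E_\alpha$ gives
\[
\partial_\alpha\theta=O_*(\nu_\alpha/T),\qquad\partial_\alpha^2\theta=2\chi_\alpha/T+O_*(\nu_\alpha T^{-3/2}).
\]
We apply \eqref{eq:interp} to the word $\theta^2$, using
\[
\partial_\alpha^3\theta^2=2\theta\,\partial_\alpha^3\theta+6\,\partial_\alpha\theta\,\partial_\alpha^2\theta,\qquad
\partial_\alpha^4\theta^2=2\theta\,\partial_\alpha^4\theta+8\,\partial_\alpha\theta\,\partial_\alpha^3\theta+6(\partial_\alpha^2\theta)^2.
\]
Since $\theta=O_*(T^{-1/2})$, Lemma~\ref{lem:univ} shows that the sums over $\alpha$ of $\theta\,\partial_\alpha^3\theta$, $\theta\,\partial_\alpha^4\theta$, $\partial_\alpha\theta\,\partial_\alpha^3\theta$ and $|\partial_\alpha^5\theta^2|$ are all $O_*(T^{-3/2})$. Next,
\[
\sum_\alpha\partial_\alpha\theta\,\partial_\alpha^2\theta=\frac2T\,\dd\theta\Big[\sum_\alpha\chi_\alpha E_\alpha\Big]+O_*(T^{-3/2}).
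\]
The direction is deterministic and has bounded norm by \eqref{eq:E}. The derivative is therefore a sum of odd words, and the whole expression is $O_*(T^{-3/2})$. Lastly, $\sum_\alpha(\partial_\alpha^2\theta)^2=4\bar\chi/T+O_*(T^{-3/2})$. The derivative of $\E\theta^2$ in $\tau$ is thus $2\kappa_4\tau\bar\chi/T+O(T^{-3/2})$. Integrate, and use Lemma~\ref{lem:gauss} and $\E\theta=O(1/T)$.
\end{proof}

\subsection{The limiting variance}

\begin{lemma}\label{lem:V}
We have $V=V_G+\kappa_4\bar\chi+O(1/T)$, $c\le V_G\le C$ and $\bar\chi\le C\|\Phi_{i,S^c}\|^2$. The bounds on $V_0$ and $V$ in Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
The variance formula for quadratic forms and the geometric decay of the $\Psi_l$ give
\[
V_0+O(1/T)=T^{-1}\var\Big(\sum_{t=1}^Tv_tu_t\Big)=g'\Pi r+\check f'\Pi f+\kappa_4\bar\chi\le C.
\]
Multiplying any of $g,r,f,\check f,G/T$ by $I-\Pi$ gives a result of norm $O(1/T)$. Since $\Xi=\Pi(I-G\Pi/T)^{-1}$, it follows that
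\[
V-V_0=g'(\Xi-\Pi)r+\check f'(\Xi-\Pi)f+O(1/T).
\]
These two displays prove the first claim. Also, \eqref{eq:meff} gives $|V-V_0|\le Cm/T$.

For the sign of $V-V_0$, let $\Omega=Z_1Z_2'\cdots Z_{2k-1}Z_{2k}'$ be a product of independent copies of $Z$, so that $\cK^kB=\E(\Omega B\Omega')$. Let $(\bm v_1,\bm u_1)$ and $(\bm v_2,\bm u_2)$ be further independent copies of the vectors $(v_t)_{t\in[T]},(u_t)_{t\in[T]}$. Expanding the square, and using the self-adjointness of $\cK$,
\[
g'\cJ^*\cK^k\cJ r+\check f'\cJ^*\cK^k\cJ f=\frac1{2T}\E(\bm v_1'\Omega\bm u_2+\bm u_1'\Omega\bm v_2)^2\ge0.
\]
Summing over $k\ge1$ gives $V\ge V_0-C/T$.

To bound $V_0$ below, write $v_t=b_0'\bm X_{t-1}$ and $u_t=\epsilon_{i,t}+z'\bm X_{t-1}$, where $\|b_0\|\ge c$. Let $B=(b_0z'+zb_0')/2$ and $Y=\sum_{k\ge0}(\Phi')^kB\Phi^k$. Then $B=Y-\Phi'Y\Phi$ and $\tr(Y\Sigma)=\tr(B\Gamma)=\E(v_tu_t)=0$. Consequently
\[
v_tu_t=\bm X_{t-1}'Y\bm X_{t-1}-\bm X_t'Y\bm X_t+\big\{\bm\epsilon_t'(\iota_ib_0'+2Y\Phi)\bm X_{t-1}+\bm\epsilon_t'Y\bm\epsilon_t\big\}.
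\]
The first two terms telescope. The term in braces is a stationary martingale difference, so its variance is $V_0$. Its two summands are uncorrelated because $\E\bm X_{t-1}=0$. By Assumption~\ref{ass:model},
\[
V_0\ge c\big(\|\iota_ib_0'+2Y\Phi\|_F^2+\|Y\|_F^2\big)\ge c\|b_0\|^2\ge c.
\]
The quantity $V_G$ depends only on covariances. Applying the bounds just proved to Gaussian innovations gives $c\le V_G\le C$.

Finally, $\bar b'\Psi_0=0$ and $\|\Psi_l'\iota_{m+1}\|\le C\rho^l\|z\|$ for $l\ge1$. Hence $\bar\chi\le C\|z\|^2$, and \eqref{eq:beta} gives $\|z\|\le C\|\Phi_{i,S^c}\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
From now on $\tau=1$.

\emph{Ideal weights.} Regard $\theta$ as a function of $(\zeta_\alpha)$. By \eqref{eq:E}, its gradient is $O_*(T^{-1/2})$ and its Hessian is $O_*(1/T)$. The proof of Lemma~\ref{lem:var} gives $\sum_\alpha\E|\partial_\alpha\theta|^4\le CT^{-4}\sum_\alpha\nu_\alpha^4\le CT^{-3}$. By Lemmas~\ref{lem:var} and~\ref{lem:V}, $T\var(\theta)=V+O(T^{-1/2})\ge c$. Also $\E\theta=O(1/T)$. Proposition~\ref{prop:poincare}(b) yields
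\begin{equation}\label{eq:oracle}
d_K\big(\sqrt{T/V}\,\theta\big)\le CT^{-1/2}.
\end{equation}

\emph{A good event.} Let $\varepsilon=\delta/4$. By \eqref{eq:conc}, Lemma~\ref{lem:univ} and Markov's inequality, with probability at least $1-C/T$ the event $\cE$ occurs and, for all $|h|,|l|\le L$,
\begin{gather}
|\tr(MJ_h)|\le T^\varepsilon\quad(h\ne0),\qquad|\langle J_h,MJ_lM\rangle-T\Xi_{hl}|\le T^\varepsilon,\label{eq:good1}\\
|w'J_hw-(\Xi g)_h|+|w'J_he-(\Xi f)_h|+|e'J_he-(\Xi r)_h|\le T^{-1/2+\varepsilon}.\label{eq:good2}
\end{gather}
The next two steps are deterministic on this event.

\emph{Estimated weights.} Suppose $D$ is symmetric and $\|D-D_*\|\le T^{-1+3\varepsilon}$. Then $P(D)$ has the same inertia as $P_1$, so $X_\perp'DX_\perp\succ0$, and
\begin{equation}\label{eq:lip}
\|P(D)^{-1}-R\|\le C\|D-D_*\|.
\end{equation}
By \eqref{eq:good1}, \eqref{eq:lip} and $\Xi\succeq\Pi$, the matrix $(\langle J_h,M_DJ_lM_D\rangle)_{|h|,|l|\le L}$ is at least $(T/2)I$.

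The matrix $D_L=I-T^{-1}\sum_{|h|\le L}\tr(C_h)J_h$ lies in $\mathcal D$, and $\|D_L-D_*\|\le C\rho^L\le T^{-2}$. Let $x=\check x$ be supported on $1\le|h|\le L$, with $\|x\|=T^{-1+2\varepsilon}$. Since $\|\cJ x\|\le\sqrt{2L}\|x\|$, the previous paragraph applies along the segment from $D_L$ to $D_L+\cJ x$. By Taylor's theorem, the objective in \eqref{eq:programme} increases along this segment by at most
\[
2\sqrt{2L}\,T^\varepsilon\|x\|-T\|x\|^2/4<0.
\]
The objective is concave, and strictly concave on this ball. So it has a unique maximiser, which lies inside the ball. Thus $\|\hat D-D_*\|\le T^{-1+3\varepsilon}$. By \eqref{eq:rep} and \eqref{eq:lip},
\begin{equation}\label{eq:close}
|a'(\hat\beta-\beta)-\theta|\le CT^{-1+3\varepsilon}.
\end{equation}
Together with \eqref{eq:oracle}, this proves \eqref{eq:clt}.

\emph{Standard errors.} Let the subscript $L$ denote restriction to the indices $|h|\le L$. Then $I/2\preceq\Xi_L\preceq I/\eta$ and $\|\hat\Xi/T-\Xi_L\|\le CLT^{-1+3\varepsilon}$. The tails of $g,r,f$ beyond $L$ have norm $O(\rho^L)$. By \eqref{eq:rep}, \eqref{eq:good2} and \eqref{eq:lip}, the vectors
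\[
(T\hat w'J_h\hat w)_{|h|\le L},\qquad(\hat e'J_h\hat e/T)_{|h|\le L},\qquad(\hat w'J_h\hat e)_{|h|\le L}
\]
are within $CT^{-1/2+\delta}$ of $\Xi_Lg_L$, $\Xi_Lr_L$ and $\Xi_Lf_L$ in Euclidean norm. Substituting in the definition of $\hat\sigma^2$,
\[
T\hat\sigma^2=g_L'\Xi_Lr_L+\check f_L'\Xi_Lf_L+O(T^{-1/2+\delta})=V_G+O(T^{-1/2+\delta}).
\]
By Lemma~\ref{lem:V}, $V$ and $V_G$ lie in $[c,C]$ and differ by at most $C/T+C|\kappa_4|\|\Phi_{i,S^c}\|^2$. Rescaling a standard normal variable by $s\in[c,C]$ changes its distribution function by at most $C|s-1|$. Hence \eqref{eq:student} follows from \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}

\begin{proof}
For small $c_0$, \eqref{eq:meff} gives Assumption~\ref{ass:dim} with $\eta=1/2$. Least squares uses the weights $I=D_*+\cA(I)$, and $\|\cA(I)\|\le Cm/T$. On $\cE$, the Neumann expansion of $P(I)^{-1}$ about $R$ gives
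\[
a'(\hat\beta^{\rm LS}-\beta)=\theta-w'\cA(I)e+O(m^2/T^2).
\]
Now $\cA(I)=T^{-1}\sum_h\tr(C_h)J_h$. By \eqref{eq:m2} and \eqref{eq:conc},
\[
w'\cA(I)e=T^{-1}\sum_h\tr(C_h)(\Xi f)_h+O_*(mT^{-3/2}).
\]
Moreover $\|\Xi f-f\|\le Cm/T$ and $f_0=0$. The result follows from Markov's inequality and \eqref{eq:close}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}

\begin{proof}
Multiplying $D$ by a positive constant shifts the objective by a constant and leaves $\hat\beta$ unchanged. We may therefore take $D=I+B$, where $B=\cJ x$ and $x=\check x$ is supported on $1\le|h|\le L$. Then $\tr B=0$ and $\|B\|\le\sqrt{2L}\|x\|$. The matrix $M_I$ is an orthogonal projection of corank $m$, so $|\tr(M_IB)|\le m\sqrt{2L}\|x\|$. At any $D_1$ with $\|D_1-I\|\le1/2$ we have $M_{D_1}\succeq(2/3)M_I$, and so
\[
\tr(M_{D_1}BM_{D_1}B)\ge\tfrac49\|M_IBM_I\|_F^2\ge\tfrac49\big(\|B\|_F^2-2m\|B\|^2\big)\ge\tfrac49(T-L-4mL)\|x\|^2\ge\tfrac T3\|x\|^2.
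\]
On the sphere $\|x\|=7m\sqrt{2L}/T$ we have $\|B\|\le14mL/T\le1/2$. There the objective exceeds its value at $x=0$ by at most $m\sqrt{2L}\|x\|-T\|x\|^2/6<0$. By concavity the maximiser exists, is unique, and satisfies $\|B\|\le14mL/T$. Since $X'M_D=0$, we have $\hat\beta^{\rm LS}-\hat\beta=(X'X)^{-1}X'BM_Dy$. The bound follows from $\|M_D\|\le2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:select}}

\begin{proof}
Let $\bm X^\circ_{-n}$ be an independent draw from the stationary law, and run the recursion from it with the original innovations after time $-n$. The resulting process is stationary and independent of $(\bm X_t)_{t\le-n}$. Conditionally on that past, $i$, $S$ and $a$ are fixed, and all the preceding estimates apply to the matrix $W^\circ$ built from $\bm X^\circ$.

We have $\bm X_t-\bm X_t^\circ=\Phi^{t+n}(\bm X_{-n}-\bm X_{-n}^\circ)$ and $\PP(\|\bm X^\circ_{-n}\|>NT)\le C/T^2$. Outside this event, $\|W-W^\circ\|\le C\rho^nNT\le T^{-2}$ if $C_1$ is large. When the good event of Section~\ref{sec:proof} holds for $W^\circ$, such a perturbation preserves the inertia of $P_1$ and changes its inverse by $O(T^{-2})$. It changes $\theta$ and the forms in \eqref{eq:good2} by $O(T^{-2})$, and the traces in \eqref{eq:good1} by $O(1/T)$. The two deterministic steps of Section~\ref{sec:proof} therefore apply to $W$. Combining them with \eqref{eq:oracle} for $W^\circ$ proves both bounds.
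\end{proof}

\end{document}
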